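# Asymptotic Equivalence of Non-Gaussian Autoregressive Modeling and Gaussian White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the statistical experiment generated by $n$ observations of a stationary AR($\infty$) process with independent, not necessarily Gaussian, innovations. The innovation density is known and has moments of all orders, and its square root has $L_2$-smoothness $\beta\in(1,2]$. The logarithm of the transfer function ranges over a Hölder ball of order $\alpha$. For $\alpha>1/(2\beta-2)$ we prove that the experiment is asymptotically equivalent, in Le Cam's sense, to observing this logarithm in Gaussian white noise. The transformations are explicit, and the Le Cam distance is polynomially small. Equivalence always fails for $\alpha\le1/2$. If $\beta<2$ and the score has moments of all orders, it fails for every $\alpha<1/(2\beta-2)$, and the exponent in our upper bound cannot be improved. For Laplace innovations the critical smoothness is therefore $1$ rather than $1/2$.

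## 1 Introduction

Autoregressive (AR) approximation is the standard nonparametric method for stationary linear processes [Berk (1974), Shibata (1980)]. Goldenshluger and Zeevi (2001) asked how well such a process can be modeled from $n$ observations. They found the minimax rate for Gaussian processes with exponentially decaying AR coefficients. Their closing discussion raises four further matters: the comparison of AR modeling with other statistical experiments, adaptation, non-Gaussian innovations, and polynomial decay.

Behind these lies one question: what information about the filter does the sample contain? Le Cam's theory gives it a precise form. If the experiment is asymptotically equivalent to a Gaussian sequence model, then every decision problem with bounded loss can be solved in that model, including problems of adaptive estimation, testing and confidence sets.

Such equivalences go back to Brown and Low (1996) for regression and Nussbaum (1996) for densities. Brown and Zhang (1998) showed that they fail at smoothness $1/2$, and Ray and Schmidt-Hieber (2018) obtained rates. Grama and Nussbaum (2002) treated regression with independent non-Gaussian observations. Grama and Neumann (2006) treated nonlinear autoregression of order one.

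The closest result to ours is due to Golubev, Nussbaum and Zhou (2010). They proved that a *Gaussian* stationary process whose spectrum has smoothness above $1/2$ is equivalent to white noise with the log-spectrum as drift, and left open the construction of explicit equivalence maps. For non-Gaussian AR($\infty$) processes, local asymptotic normality is known [Kreiss (1990)]. It describes only contiguous alternatives, and we know of no global equivalence theorem.

The difficulty is the lack of a product structure. The known proofs mostly reduce the experiment to nearly independent pieces, each depending on a small part of the parameter. For a Gaussian process the pieces are frequency bands. Without normality the Fourier coefficients of the data are dependent, while in the time domain every observation depends on the whole parameter.

We construct instead a volume-preserving flow that transfers the information from the data to an auxiliary Gaussian vector. We also show that the answer differs from the Gaussian one, because the critical smoothness of the filter depends on the innovation density.

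Section 2 describes the framework. Section 3 gives the construction and the main results. Examples and remarks follow in Sections 4 and 5, and the proofs are in Appendices A, B and C.

## 2 Framework and overview of results

Let $(\varepsilon_t)_{t\in\mathbf Z}$ be independent with density $p$, and let

$$X_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j},\qquad \Psi(z)=\sum_{j\ge0}\psi_jz^j=e^{c(z)},\qquad c(z)=\sum_{k\ge1}c_kz^k .$$

Equivalently, $X_t=\sum_{j\ge1}\phi_jX_{t-j}+\varepsilon_t$, where $1-\sum\phi_jz^j=e^{-c(z)}$. The real numbers $c_k$ are the cepstral coefficients.

Let $u$ be analytic in the unit disc and continuous on its closure. Denote by $e_j(u)$ its uniform distance from the polynomials of degree less than $j$, so that $e_0(u)=\|u\|_\infty$. For $\alpha,M>0$ put

$$\|u\|_{(\alpha)}=\sup_{j\ge0}(j+1)^\alpha e_j(u),\qquad \Theta(\alpha,M)=\{c:\ c(0)=0,\ \|c\|_{(\alpha)}\le M\}.$$

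By the theorems of Jackson and Bernstein, this is a Hölder–Zygmund ball of order $\alpha$. It allows polynomially decaying coefficients.

**Assumption A.** The density $p$ has mean zero, variance one and finite moments of all orders. The function $\sqrt p$ is absolutely continuous, and $I=4\int\{(\sqrt p)'\}^2<\infty$. With

$$\omega(u)=\big\|\sqrt p(\cdot+u)-\sqrt p-u(\sqrt p)'\big\|_{L_2(\mathbf R)},$$

the index $\beta_p=\sup\{\beta\in[1,2]:\ \sup_{u\neq0}|u|^{-\beta}\omega(u)<\infty\}$ exceeds one.

Write $s_p=-p'/p$ for the score, and define

$$\alpha_p=\frac1{2(\beta_p-1)},\qquad \kappa=\frac{2\alpha(\beta_p-1)-1}{2(2\alpha+1)} .$$

Thus $\alpha_p\ge1/2$, and $\kappa>0$ exactly when $\alpha>\alpha_p$.

We compare two experiments indexed by $c\in\Theta(\alpha,M)$. In $\mathcal E_n$ one observes $X_1,\dots,X_n$. In $\mathcal G_n$ one observes

$$Y_k=c_k+(nI)^{-1/2}\xi_k,\qquad k=1,2,\dots,$$

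with independent standard normal $\xi_k$.

The deficiency of $\mathcal E=(P_c)$ relative to $\mathcal F=(Q_c)$ is $\delta(\mathcal E,\mathcal F)=\inf_K\sup_c\|KP_c-Q_c\|$. Here $K$ runs over Markov kernels, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. The Le Cam distance $\Delta$ is the larger of the two deficiencies. For losses with values in $[0,1]$, any risk function attainable in one experiment is attainable in the other up to $\Delta$.

We show that $\Delta(\mathcal E_n,\mathcal G_n)\le n^{-\kappa+o(1)}$ when $\alpha>\alpha_p$. The threshold $\alpha_p$ is sharp if $\beta_p=2$, or if the score has all moments.

## 3 Main results

We first describe the central transformation. Let $B$ be the $n\times n$ shift matrix, $(Bx)_t=x_{t-1}$, where $x_t=0$ for $t\le0$. Let $Z(x)$ be the matrix with columns $Bx,\dots,B^{n-1}x$. For a small $\tau>0$ put

$$q=p*N(0,\tau^2),\qquad s=-q'/q,\qquad \nu=\sqrt{nI}.$$

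For $1\le j,k<n$ define

$$S_k(x)=\sum_{t=1}^ns(x_t)x_{t-k},\qquad H_{jk}(x)=\sum_{t=1}^n\big[s'(x_t)x_{t-j}x_{t-k}+s(x_t)x_{t-j-k}\big].$$

Let $H^U$ and $H^L$ be the strictly upper and strictly lower triangular parts of the symmetric matrix $H$. On $\mathbf R^n\times\mathbf R^{n-1}$ consider the system

$$\frac{dx}{d\theta}=-\frac{Z(x)y}{\nu},\qquad \frac{dy}{d\theta}=\frac{S(x)}{\nu}+\frac{\cot\theta}{\nu^2}(H^U-H^L)\,y,\qquad \frac1n\le\theta\le\frac\pi2. \tag{1}$$

The initial $x$ consists of slightly perturbed residuals from a preliminary fit, and the initial $y$ is standard normal. At $\theta=\pi/2$ the roles are exchanged. Up to a small error in total variation, $x$ is then pure noise and $y/\nu$ is a Gaussian observation of the error of the fit.

**Remark 1** Without its last term, (1) is a Hamiltonian system of the kind used in hybrid Monte Carlo [Duane *et al.* (1987)]. The last term rotates $y$, and it is essential for our bound. For a local parameter $h$, the random fluctuation of $H$ would otherwise contribute a squared error of order $n\sum h_k^2$, even for smooth $p$. The rotation replaces this by $\sum kh_k^2$.

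### 3.1 Accuracy of the Gaussian approximation

**Theorem 1** *Let Assumption A hold and let $\alpha>\alpha_p$. For every $\eta>0$ there is a constant $K=K(p,\alpha,M,\eta)$ such that, for all $n$,*

$$\Delta(\mathcal E_n,\mathcal G_n)\le K\,n^{-\kappa+\eta}.$$

The innovation law enters the limit only through $I$, which therefore acts as a conversion factor for the sample size.

**Corollary 1** *Under the conditions of Theorem 1, the same bound holds for the distance between $\mathcal E_n$ and the experiment of $\lfloor nI\rfloor$ observations from the process with the same filter and standard normal innovations.*

The analytic filters of Goldenshluger and Zeevi (2001), here with unit innovation variance, are covered for every density satisfying Assumption A.

**Corollary 2** *Let Assumption A hold, and let $\rho>1$ and $0<l<1<L$. Over the analytic filters with $\Psi(0)=1$ and $l\le|\Psi(z)|\le L$ for $|z|\le\rho$, one has $\Delta(\mathcal E_n,\mathcal G_n)=O(n^{-(\beta_p-1)/2+\eta})$ for every $\eta>0$.*

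### 3.2 Limits of the Gaussian approximation

**Theorem 2** *Let Assumption A hold.*

*(i) If $\alpha\le1/2$, then $\liminf_n\delta(\mathcal E_n,\mathcal G_n)>0$.*

*Suppose further that $\beta_p<2$ and that $s_p(\varepsilon_0)$ has finite moments of all orders.*

*(ii) If $\alpha<\alpha_p$, then $\limsup_n\delta(\mathcal G_n,\mathcal E_n)>0$.*

*(iii) If $\alpha\ge\alpha_p$, then $\limsup_n n^{\kappa+\eta}\,\delta(\mathcal G_n,\mathcal E_n)=\infty$ for every $\eta>0$.*

**Remark 2** Part (i) is elementary: the sample cannot resolve lags beyond $n$. Part (ii) goes in the opposite direction. When $p$ is rough, the data single out many directions in which the observed information exceeds $nI$. In those directions they permit confidence statements that are impossible in white noise.

## 4 Examples

If $\sqrt p$ has an isolated singularity of type $|x|^b$ or $x_+^b$ with $1/2<b<3/2$, rescaling gives $\omega(u)\asymp|u|^{b+1/2}$ near zero. For standardized densities this yields the following values.

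| Innovations | $\beta_p$ | $\alpha_p$ | Sharpness of $\alpha_p$ |
|---|---|---|---|
| Normal, logistic | $2$ | $1/2$ | Theorem 2(i) |
| Laplace | $3/2$ | $1$ | Theorem 2(ii) |
| Exponential power, exponent $b\in[1,3/2)$ | $b+1/2$ | $1/(2b-1)$ | Theorem 2(ii) |
| Gamma, shape $k\ge4$ | $2$ | $1/2$ | Theorem 2(i) |
| Gamma, shape $2<k<4$ | $k/2$ | $1/(k-2)$ | not proved |

For the Laplace law $I=2$. Hence $n$ observations with Laplace innovations are asymptotically equivalent to $2n$ Gaussian observations when $\alpha>1$. They are not when $1/2<\alpha<1$, although the Gaussian process is equivalent to white noise in that range.

## 5 Discussion

1. A sufficient condition of the form $\alpha>\alpha_p$ appears in Grama and Nussbaum (2002) for regression with independent observations. Our passage from local to global equivalence follows the sample splitting of Nussbaum (1996). The flow (1) replaces the Hungarian construction used in those papers.

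2. The density $p$, including its scale, is known here. For normal innovations, Golubev, Nussbaum and Zhou (2010) allow an unknown scale and use integral smoothness conditions, so Theorem 1 does not contain their result. Equivalence with unknown $p$ remains open.

3. When $\beta_p<2$ and $\alpha=\alpha_p$, Theorem 2(iii) excludes any polynomial rate but does not decide whether equivalence holds.

4. Le Cam equivalence transfers bounded losses. Statements about unbounded quadratic risk need a separate uniform integrability argument.

## A Preliminary results

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|V\|_k=(E|V|^k)^{1/k}$. Constants do not depend on $n$ or on the parameter, and $n$ is taken large.

As in random matrix theory, $V\prec b$ means that

$$\|V\|_k\le C_k(n^{1/k}b+n^{-k})\quad\text{for every }k\ge 1,$$

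uniformly in all indices. We use this notation for deterministic $V$ too. The relation is preserved under products and under maxima of polynomially many terms.

An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$. A variable is *tame* if it is $\prec n^C$ for some $C$. By the Cauchy–Schwarz inequality, a tame variable contributes negligibly outside an overwhelming event. In particular,

$$E[VW]\prec EV\quad\text{if }V\ge0\text{ is tame and }0\le W\prec1. \tag{2}$$

We use the following standard facts.

**(S1)** If $\zeta_t$ are martingale differences with bounded moments of every order, then $b\cdot\zeta\prec|b|$ for deterministic $b$ (Burkholder's inequality). If they are independent, then $\zeta^TA\zeta-E\zeta^TA\zeta\prec\|A\|_F$ [Whittle (1960)].

**(S2)** A section of a Toeplitz or Hankel matrix has norm at most the supremum of its symbol. A random trigonometric polynomial of degree $O(n)$ that is $\prec b$ at each point has supremum $\prec b$, by Bernstein's inequality and a grid.

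**(S3)** Triangular truncation increases the norm of an $n\times n$ matrix by a factor $O(\ln n)$ at most [Kwapień and Pełczyński (1970)].

Multiplying best approximants gives $e_{2j}(uv)\le e_j(u)\|v\|_\infty+2\|u\|_\infty e_j(v)$. Therefore

$$\|uv\|_{(\alpha)}\le C\|u\|_{(\alpha)}\|v\|_{(\alpha)},\qquad \sup_{c\in\Theta(\alpha,M)}\|e^{\pm c}\|_{(\alpha)}<\infty. \tag{3}$$

Also $\sum_{k\ge j}u_k^2\le e_j(u)^2$, by Parseval's identity.

The following lemmas are proved in Appendix C.

**Lemma 1** *(a) Translating $(\varepsilon_1,\dots,\varepsilon_N)$ by $b\in\mathbf R^N$ changes its law by at most $\sqrt I\,|b|/2$ in total variation.*

*(b) Let $P$ and $Q$ be laws of sequences of length $N\le n$. Let $d_t$ be the $L_2$ distance between the square roots of their $t$-th conditional densities given the past. If $d_t\prec b$ under $P$, with $b\ge n^{-C}$, then $\|P-Q\|\prec\sqrt N\,b$.*

In Lemmas 2–4, $X=\varepsilon+\tau\xi$, where $\varepsilon\sim p$ and $\xi\sim N(0,1)$ are independent and $0<\tau\le1$. Functions without an argument are evaluated at $X$. Whenever $\prec$ is used, $\tau\ge n^{-1/2}$.

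**Lemma 2** *Let $1<\beta<\beta_p$. Then $s=E[s_p(\varepsilon)|X]=\tau^{-1}E[\xi|X]$ and $|s(x)|+|s'(x)|\le C\tau^{-4}(1+x^2)$. Moreover,*

$$Es'^2+\tfrac13Es^4=E(q''/q)^2\le C\tau^{2\beta-4},\qquad E\{s_p(\varepsilon)-s\}^2=I-Es^2\le C\tau^{2\beta-2}.$$

Put $\Lambda(v)=\ln Ee^{vs}$ and $q_v=qe^{vs-\Lambda(v)}$. Let $E_v$ denote expectation under $q_v$.

**Lemma 3** *Let $1<\beta<\beta_p$. Uniformly in $|v|\le2\tau$, the density $q_v$ has bounded moments of every order, and*

$$\big\|\sqrt{q_v/q}-1-vs/2\big\|_2\prec\tau^\beta,\qquad E_vs^2\prec1,\qquad E_vs'^2\prec\tau^{2\beta-4},$$

$$E_vX-v\prec\tau^\beta,\qquad E_vs-Iv\prec\tau^\beta,\qquad E_vs'-I\prec\tau^{\beta-1},\qquad \mathrm{Var}_vX-1\prec\tau .$$

*Moreover, $\Lambda'(v)=E_vs=vE_vs'$.*

**Lemma 4** *Suppose that $\beta=\beta_p<2$ and that $s_p(\varepsilon)$ has all moments. Uniformly in $|u|\le\tau$,*

$$s'(X+u)\prec\tau^{-1},\qquad \|s'(X+u)\|_2\prec\tau^{\beta-2},$$

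$$\|s''(X+u)\|_2\prec\tau^{\beta-3},\qquad Es''(X+u)\prec1+|u|\tau^{2\beta-4}.$$

*There is a sequence $\tau\to0$ along which $Es'^2=\tau^{2\beta-4+o(1)}$.*

## B Proofs of main results

### B.1 The local experiment

Fix $1<\beta<\beta_p$ and $\eta_0,K_0>0$. Let $r$ and $\tau$ satisfy

$$n^{-1/2}\le r\le n^{-\eta_0}\tau,\qquad \delta_n:=\sqrt n\,\tau^\beta\le n^{-\eta_0}. \tag{4}$$

**Proposition 1** *On the set*

$$\mathcal N=\Big\{h:\ h(0)=0,\ \|h\|_\infty\le r,\ \sum_kkh_k^2\le K_0nr^4\Big\},$$

*the Le Cam distance between observing $U=e^{h(B)}\varepsilon\in\mathbf R^n$ and observing $(h_k+\xi_k/\nu)_{k\ge1}$ is $\prec\delta_n$.*

**Proof** We replace the law of the data by a smooth exponential tilt, and then follow that density along (1).

Since $n\sum_{k\ge n}h_k^2\le K_0\delta_n^2$, the Gaussian coordinates with $k\ge n$ may be discarded or replaced by pure noise. As a vector, $h$ will mean $(h_1,\dots,h_{n-1})$. Note that $|h|\le r$ and $\|h(B)\|\le r$.

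$1^0$. *The tilted density.* Choose a smooth $\chi$ with $\chi(u)=u$ on $[-\tau,\tau]$, $|\chi|\le2\tau$ and $|\chi'|\le1$. For $g=h\cos\theta$ define

$$u=g(B)x,\qquad v_t=\chi(u_t),\qquad f_g(x)=\prod_{t=1}^nq_{v_t}(x_t).$$

This is a probability density, because $v_t$ depends only on $x_1,\dots,x_{t-1}$.

Take $\theta=1/n$ and compare two laws of the sequence $(U_t,x_t)$. Under $P$, we have $U=e^{h(B)}\varepsilon$ and $x=U+\tau\xi$. Under $Q$, we draw $x$ from $f_g$, and then draw each $U_t$ from the conditional law of $\varepsilon$ given $\varepsilon+\tau\xi=x_t$. The conditional densities given the past are

$$p(U_t-\mu_t)\varphi_\tau(x_t-U_t)\qquad\text{and}\qquad p(U_t)\varphi_\tau(x_t-U_t)\,\frac{q_{v_t}(x_t)}{q(x_t)},$$

where $\mu=(\mathrm{Id}-e^{-h(B)})U$ and $\varphi_\tau$ is the $N(0,\tau^2)$ density.

Expand the square roots by Assumption A and Lemma 3. The linear terms are $\mu_ts_p(U_t)/2$ and $v_ts(x_t)/2$. By Lemma 2, the distance $d_t$ is at most $C(|\mu_t|^\beta+|\mu_t-v_t|)$ plus a term $\prec\tau^\beta$.

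Under $P$ we have $\mu_t,u_t\prec r$, so $v=u$ on an overwhelming event. Also

$$u-\mu=(ge^h-e^h+1)(B)\,\varepsilon+\tau g(B)\xi$$

has coordinates $\prec\tau^2$. Lemma 1(b) gives

$$\|P-Q\|\prec\delta_n. \tag{5}$$

Thus $U$ and $x\sim f_g$ can be converted into each other by kernels that do not depend on $h$.

$2^0$. *The process under $f_g$.* Now let $\theta$ be arbitrary and $x\sim f_g$. Let $\zeta_t$, $\sigma_t$ and $\tilde\sigma_t$ be the martingale differences obtained by conditionally centering $x_t$, $s(x_t)$ and $s'(x_t)$. By Lemma 3,

$$x_t=\zeta_t+v_t+e_t,\qquad s(x_t)=\sigma_t+Iv_t+\tilde e_t,\qquad s'(x_t)=\tilde\sigma_t+I+b_t. \tag{6}$$

Here $e_t$ and $\tilde e_t$ have deterministic bounds $\prec\tau^\beta$, and $b_t$ has a deterministic bound $\prec\tau^{\beta-1}$. By (4), $|e|\le1$ and $|\tilde e|\le1$. The conditional variances of $\sigma_t$ and $\tilde\sigma_t$ have deterministic bounds $\prec1$ and $\prec\tau^{2\beta-4}$.

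Put $\bar x=(\mathrm{Id}-g(B))^{-1}(\zeta+e)$. By (S1) and $|e|\le1$, we have $a\cdot\bar x\prec1$ for every deterministic unit vector $a$. Hence the event

$$\mathcal A=\{\max_t|(g(B)\bar x)_t|\le\tau\}$$

is overwhelming. On $\mathcal A$, induction on $t$ shows that $x=\bar x$ and $v=u$. Therefore, using (S2),

$$a\cdot x\prec1,\qquad \|Z(x)\|\le\Big\|\sum_tx_tz^t\Big\|_\infty\prec\sqrt n,\qquad \|Z(u)\|\le\Big\|\sum_tu_tz^t\Big\|_\infty\prec r\sqrt n. \tag{7}$$

$3^0$. *The flow.* The matrix $H^U-H^L$ is antisymmetric, and $x\mapsto Z(x)y$ is linear and strictly triangular. The vector field in (1) thus has zero divergence.

It also conserves $|y|^2/2-\sum_t\ln q(x_t)$. Since $q$ is bounded, $y$ stays bounded, and $x$ then solves a linear equation with bounded coefficients. So (1) defines volume-preserving diffeomorphisms $T_\theta$, with $T_{1/n}$ the identity. They do not depend on $h$.

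Let $\pi_\theta$ be the density of $(x,y)$ when $x\sim f_g$, $g=h\cos\theta$, and $y=\nu h\sin\theta+\xi$ with $\xi$ standard normal and independent of $x$. Denote by $L_\theta$ the total derivative of $\ln\pi_\theta$ along (1). Volume preservation gives

$$\int|\pi_{\pi/2}\circ T_{\pi/2}-\pi_{1/n}|\le\int_{1/n}^{\pi/2}E_{\pi_\theta}|L_\theta|\,d\theta. \tag{8}$$

Write $\ell_g(x)=\sum_t[v_ts(x_t)-\Lambda(v_t)]$ and $D=Z(x)^T\nabla_x$. Up to a conserved quantity,

$$\ln\pi_\theta=\ell_g(x)+\nu\sin\theta\;h\cdot y-\tfrac12\nu^2\sin^2\theta\,|h|^2 .$$

Differentiate and substitute $y=\nu h\sin\theta+\xi$. Using antisymmetry, we obtain

$$L_\theta=\sin\theta\;h\cdot(S-\nabla_g\ell_g-D\ell_g)+\nu^{-1}\xi\cdot R,\qquad R=\nu^2g-D\ell_g-(H^U-H^L)g. \tag{9}$$

Both terms are tame uniformly in $\theta$, so it suffices to evaluate them on $\mathcal A$.

Put $w=h(B)x$. On $\mathcal A$,

$$h\cdot(S-\nabla_g\ell_g)=\sum_tw_t\Lambda'(v_t),\qquad h\cdot D\ell_g=\sum_t\big[v_ts'(x_t)w_t+\sigma_t(g(B)w)_t\big].$$

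Since $\Lambda'(v)=vE_vs'$, the first term of (9) equals

$$-\sin\theta\sum_t\big[v_tw_t\tilde\sigma_t+(g(B)w)_t\sigma_t\big].$$

This is a martingale sum. By (7), $w_t\prec r$ and $(g(B)w)_t\prec r^2$, so its $L_2$ norm is $\prec\sqrt n(r\tau^{\beta-1}+r^2)\le2\delta_n$.

$4^0$. *The remainder $R$.* As $\xi$ is independent of $R$, it remains to show that $E|R|\prec\sqrt n\,\delta_n$.

For any matrix $A$, let $A^+$ be its diagonal plus twice its strictly upper triangular part. On $\mathcal A$ we have $D\ell_g=Hg-Z(u)^T\Lambda'(v)$, with $\Lambda'$ applied coordinatewise. Hence

$$R=\nu^2g-H^+g+Z(u)^T\Lambda'(v).$$

By (7), the last term has norm $\prec nr\tau\le\sqrt n\,\delta_n$.

Write $Z=Z(x)$, and let $\mathsf H(a)$ be the Hankel matrix with entries $\sum_ta_tx_{t-j-k}$. By (6), on $\mathcal A$ we have $H=H_1+H_2+H_3$, where

$$\begin{aligned}
H_1&=Z^T\mathrm{diag}(b)Z+IZ(u)^TZ+I\,\mathsf H(u),\\
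H_2&=Z^T\mathrm{diag}(\tilde\sigma)Z+IZ(e)^TZ+\mathsf H(\sigma+\tilde e),\\
H_3&=IZ(\zeta)^TZ .
\end{aligned}$$

From (7) and (S2), $\|H_1\|\prec n\tau^{\beta-1}$. Then (S3) gives $|H_1^+g|\prec n\tau^\beta=\sqrt n\,\delta_n$.

For the other two matrices put

$$u^{(j)}_t=g_jx_{t-j}+2\sum_{k>j}g_kx_{t-k},\qquad G_j^2=\sum_{k\ge j}h_k^2 .$$

Then $u_t^{(j)}\prec G_j$ and $\sum_jG_j^2=\sum_kkh_k^2$. We have

$$(H_2^+g)_j=\sum_t\big[(\tilde\sigma_tx_{t-j}+Ie_{t-j})u^{(j)}_t+(\sigma_t+\tilde e_t)u^{(j)}_{t-j}\big].$$

Use martingale orthogonality for the terms with $\sigma$ and $\tilde\sigma$. Use the Cauchy–Schwarz inequality and $|e|,|\tilde e|\le1$ for the others. This gives $\|(H_2^+g)_j\|_2\prec\sqrt n\,\tau^{\beta-2}G_j$.

Finally,

$$(H_3^+g)_j=Ig_j\sum_{t\le n-j}\zeta_tx_t+2I\sum_{t\le n-j}\zeta_t\sum_{k>j}g_kx_{t+j-k}.$$

The second sum is a martingale sum of size $\prec\sqrt n\,G_j$. By Lemma 3, the first sum differs from $n-j$ by $\prec\sqrt n+n\tau\le2n\tau$. Thus

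$$(H_3^+g-\nu^2g)_j\prec\sqrt n\,G_j+(j+n\tau)|h_j| .$$

Summing squares over $j$, and using $j^2\le nj$, we find

$$E|R|^2\prec n\delta_n^2+n\tau^{2\beta-4}\sum_kkh_k^2\prec n\delta_n^2 .$$

$5^0$. *Conclusion.* The right side of (8) is now $\prec\delta_n$. The law $\pi_{1/n}$ is within $\nu r/n=O(\delta_n)$ of $f_{h\cos(1/n)}\otimes N(0,\mathrm{Id})$. At the other end,

$$\pi_{\pi/2}=q^{\otimes n}\otimes N(\nu h,\mathrm{Id}).$$

Given $U$, form $x=U+\tau\xi$, draw a standard normal $y$, apply $T_{\pi/2}$, and report the final $y/\nu$.

Given the Gaussian observation, multiply it by $\nu$ to get $y$, draw $x\sim q^{\otimes n}$, apply $T_{\pi/2}^{-1}$, and draw $U$ as under $Q$.

By (5) and (8), both kernels have error $\prec\delta_n$. ∎

### B.2 Proof of Theorem 1 and its corollaries

Put $m=\lceil n^{1/(2\alpha+1)}\rceil$, $r=n^{\eta_0}m^{-\alpha}$ and $\tau=n^{\eta_0}r$. Choose $\beta$ so close to $\beta_p$, and $\eta_0$ so small, that (4) holds and $\delta_n\le n^{-\kappa+\eta/2}$. Note that $\sqrt m\,r=O(\sqrt n\,r^2)=O(\delta_n)$.

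Write $\approx$ for Le Cam distance $\prec\delta_n$. Let $\mathcal Z_N$ be the experiment of observing $\Psi(B)\varepsilon\in\mathbf R^N$, the process started from zero.

Fix a finite $m^{-\alpha}$-net of $\Theta(\alpha,M)$ in the uniform norm. Call a point $c^0$ of the net a *good center* if $\|c-c^0\|_\infty\le r$. In that case $h=c-c^0$ lies in $\mathcal N$, since $\alpha>1/2$ and

$$\sum_kkh_k^2\le mr^2+4M^2\sum_{j>m}j^{-2\alpha}\le Cnr^4 .$$

Multiply the data by $e^{-c^0(B)}$, and subtract $c^0$ from the Gaussian sequence. Proposition 1 then supplies kernels between $\mathcal Z_N$ and $\mathcal G_N$ for $n/3\le N\le n$. They depend only on $c^0$, and their error is $\prec\delta_n$ whenever $c^0$ is good.

$1^0$. *Finding a center.* Let $w_k=\min\{1,(2-|k|/m)_+\}$ be the de la Vallée Poussin weights.

In $\mathcal G_N$ with $N\asymp n$, the estimate $\sum_kw_kY_kz^k$ has uniform error $\prec m^{-\alpha}+\sqrt{m/n}\prec m^{-\alpha}$. The nearest point of the net is therefore good on an overwhelming event.

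In $\mathcal E_N$, estimate $f=|\Psi|^2$ on the unit circle by

$$\hat f(z)=\sum_kw_kz^k\,\frac1{N-2m}\sum_{t\le N-2m}X_tX_{t+|k|}.$$

Its bias is $O(m^{-\alpha})$ by (3). Each value is a quadratic form in the innovations with Frobenius norm $O(\sqrt{m/n})$. By (S1) and (S2), $\|\hat f-f\|_\infty\prec m^{-\alpha}$.

Let $c^0$ minimize $\|\hat f-|e^{c^0}|^2\|_\infty$ over the net. The spectra are bounded away from zero, so $h=c-c^0$ satisfies $\|\mathrm{Re}\,h\|_\infty\prec m^{-\alpha}$. Approximate $h$ within $2Mm^{-\alpha}$ by a polynomial $P$ of degree less than $m$. Then $|P(0)|\le2Mm^{-\alpha}$, and the Dirichlet kernel bound gives $\|P-P(0)\|_\infty\le C\ln m\,\|\mathrm{Re}\,P\|_\infty$. Hence $\|h\|_\infty\prec m^{-\alpha}$, and $c^0$ is good on an overwhelming event.

$2^0$. *Cutting the series.* Let $T\ge2m$. Suppose that $c^0$ is computed from $X_1,\dots,X_T$ or from independent data, and is good on an overwhelming event. We show that $\mathcal E_{T+N}$ may be replaced by $\mathcal E_T\otimes\mathcal Z_N$.

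The last $N$ observations equal

$$\Psi(B)(\varepsilon_{T+1},\dots,\varepsilon_{T+N})^T+b,\qquad b=\Gamma(\Psi)(\varepsilon_T,\varepsilon_{T-1},\dots)^T,$$

where $\Gamma(\Psi)=(\psi_{t+i})_{1\le t\le N,\,i\ge0}$. Let $P$ and $P^0$ be best approximants of degree less than $m$ to $e^{-c}$ and $e^{-c^0}$. Define

$$\hat\varepsilon_t=\sum_jP_j^0X_{t-j},\qquad \hat b=\Gamma(e^{c^0})(\hat\varepsilon_T,\dots,\hat\varepsilon_{T-m+1},0,\dots)^T .$$

The difference $b-\hat b$ has three parts.

- The innovations up to time $T-m$ contribute $\prec m^{1/2-\alpha}$, by (3).
- Replacing $\Gamma(\Psi)$ by $\Gamma(e^{c^0})$ on the last $m$ innovations contributes $\prec r\sqrt m$, by (S2).
- Replacing these $m$ innovations by their estimates contributes $\prec r\sqrt m$. Indeed, the deterministic filter $e^{-c}-P$ gives an error $\prec m^{-\alpha}$ in each coordinate. The filter $P-P^0$ has norm $O(r)$ and acts on only $2m$ observations.

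Thus $|b-\hat b|\prec\delta_n$. Subtracting $\hat b$ from the last $N$ observations is an invertible operation on the data. What remains is a translation of $(\varepsilon_{T+1},\dots,\varepsilon_{T+N})$ by $e^{-c(B)}(b-\hat b)$. Conditioning on the innovations up to time $T$ and on any independent data, we obtain the claim from Lemma 1(a).

$3^0$. *A short block is negligible.* If $c^0$ is good, the laws of $(X_1,\dots,X_{2m})$ under $c$ and $c^0$ are at distance $\prec\sqrt m\,r$.

To see this, condition in both models on the same $(\varepsilon_t)_{t\le0}$. The two conditional densities of $X_t$ are translates of $p$. Under $c$, their locations differ by $(e^{-c^0(B)}W)_t$, where $W_t=\sum_{j\ge1}(\psi_j-\psi_j^0)\varepsilon_{t-j}$ and $\psi^0_j$ are the coefficients of $e^{c^0}$. This difference is $\prec r$, and Lemma 1(b) applies. The block can therefore be discarded, and regenerated from an independently obtained center.

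$4^0$. *Changing the noise level.* If $N\asymp n$ and $|N-N'|=O(m)$, where $N$ and $N'$ need not be integers, then $\mathcal G_N\approx\mathcal G_{N'}$.

Indeed, by sufficiency we may split off an independent factor $\mathcal G_{N/2}$ and compute $c^0$ from it. Rescale the other factor about $c^0$ to the required variance. The error in the standardized mean is $O(mr/\sqrt n)=O(\delta_n)$.

$5^0$. With $T=\lfloor n/2\rfloor$ we now obtain

$$\begin{aligned}
\mathcal E_n&\approx\mathcal E_T\otimes\mathcal Z_{n-T}\approx\mathcal E_T\otimes\mathcal G_{n-T}\\
&\approx\mathcal E_{2m}\otimes\mathcal Z_{T-2m}\otimes\mathcal G_{n-T}\approx\mathcal G_{T-2m}\otimes\mathcal G_{n-T}\approx\mathcal G_n .
\end{aligned}$$

The first two steps use a center computed from $\mathcal E_T$. The next two use a center computed from $\mathcal G_{n-T}$. The last uses sufficiency and $4^0$. This proves Theorem 1.

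For Corollary 1, apply Theorem 1 also to the normal density, which has $I=1$ and $\beta_p=2$, and use $4^0$.

For Corollary 2, note that $c(0)=0$ and $\mathrm{Re}\,c\le\ln L$ on $|z|\le\rho$. Carathéodory's inequality gives $|c_k|\le2\rho^{-k}\ln L$. For every $\alpha$ the class therefore lies in some $\Theta(\alpha,M)$, and $\kappa\to(\beta_p-1)/2$ as $\alpha\to\infty$. ∎

### B.3 Proof of Theorem 2

For (i), take $c(z)=M(n+2)^{-\alpha}z^k$ with $k=n$ and with $k=n+1$. In both cases $X_1,\dots,X_n$ involve disjoint sets of innovations, and their joint law is the same. In $\mathcal G_n$ the two laws stay a positive distance apart when $\alpha\le1/2$. This proves (i).

For (ii) and (iii) we construct a Bayesian decision problem. Put $\beta=\beta_p$ and fix $0<\gamma<\frac12\min(\beta-1,2-\beta)$. Let $\tau\to0$ along the sequence in Lemma 4, and set

$$m=\lfloor\tau^{-1/\alpha}\rfloor,\quad r=\tau^{1+\gamma},\quad n=\lfloor m/r^2\rfloor,\quad \lambda=r\tau^{\beta-2},\quad \vartheta=\lambda\sqrt m .$$

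Both $\tau$ and $\tau^{2\beta-2}$ are at most $\lambda\tau^\gamma$. We shall prove that, for every sufficiently small $\eta>0$, eventually

$$\delta(\mathcal G_n,\mathcal E_n)\ge C^{-1}\min(1,\vartheta\tau^{4\eta})-C\vartheta\tau^{\gamma-\eta}. \tag{10}$$

$1^0$. *Reduction to a smooth AR($m$) model.* Give $g\in\mathbf R^m$ the prior $N(0,n^{-1}\mathrm{Id})$. Put $g(z)=\sum_{k=1}^mg_kz^k$ and $c=-\ln(1-g)$.

The event $\|g\|_\infty\le r\ln n$ is overwhelming. On it $\|g\|_{(\alpha)}=O(\tau^\gamma\ln n)$, so $c\in\Theta(\alpha,M)$ by (3). Unless stated otherwise, the estimates below are conditional on such a $g$.

In $\mathcal G_n$ we may replace the mean $c$ by $g$, at a cost $\prec\sqrt n\,r^2$. In $\mathcal E_n$, add independent $N(0,\tau^2)$ noise to the observations. The result is

$$\Psi(B)(\varepsilon+\tau\xi+b),\qquad b=(\mathrm{Id}-g(B))\Gamma(\Psi)(\varepsilon_0,\varepsilon_{-1},\dots)^T-\tau g(B)\xi .$$

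Expanding $\Psi=\sum_ig^i$ shows that $\sum_kk\psi_k^2\prec mr^2$. Thus $|b|\prec\tau\sqrt m$, and Lemma 1(a) removes $b$.

At a total cost $\prec\vartheta\tau^\gamma$, we may therefore assume that $\mathcal G_n$ has mean $g$, and that $\mathcal E_n$ provides

$$x_t=u_t+\tilde\varepsilon_t,\qquad u_t=g\cdot Z_t,\qquad Z_t=(x_{t-1},\dots,x_{t-m})^T .$$

Here the initial values are zero, and the $\tilde\varepsilon_t$ are independent with density $q$. Both reduced models are defined for all $g\in\mathbf R^m$.

Let $Z$ have rows $Z_t^T$. Then

$$u_t\prec r,\qquad |Z_t|^2\prec m,\qquad \|Z\|\prec\sqrt n,\qquad \|Z^TZ-n\,\mathrm{Id}\|\prec n\tau. \tag{11}$$

The first three bounds follow from (S1) and (S2). For the last, replacing $x$ by $\tilde\varepsilon$ changes $Z^TZ$ by $\prec nr$. Padding $\tilde\varepsilon$ with $m$ zeros adds rows of squared norm $\prec m$ as an operator, and makes the Gram matrix Toeplitz. Its symbol differs from $n(1+\tau^2)$ by $\prec\sqrt{nm}$, again by (S1) and (S2).

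$2^0$. *The observed information.* Put $\hat H=\sum_ts'(x_t)Z_tZ_t^T$. Let $w_t$ be $s'(x_t)$ minus its conditional mean, and let

$$A_t=\sum_{i\le t}w_iZ_iZ_i^T,\qquad A=A_n .$$

By Lemmas 2 and 4 and the identity $Es'=Es^2$, that conditional mean differs from $I$ by $\prec\tau+\tau^{2\beta-2}$. With (11), this gives

$$\|\hat H-nI\,\mathrm{Id}-A\|\prec n\lambda\tau^\gamma. \tag{12}$$

We use the matrix Freedman inequality [Tropp (2011)]. Consider a symmetric $m\times m$ martingale with increments of norm at most $R$. The probability that its norm reaches $y$ while its predictable variation has norm at most $V$ is bounded by $2m\exp\{-y^2/(2V+2Ry/3)\}$.

The increments of $A_t$ are $\prec m/\tau=O(n\lambda)$. Its predictable variation has norm $\prec nm\tau^{2\beta-4}\asymp(n\lambda)^2$. Truncating the increments outside an overwhelming event and recentering them, we get

$$\max_t\|A_t\|\prec n\lambda .$$

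Martingale orthogonality gives $\|\mathrm{tr}\,A\|_2\prec\sqrt m\,n\lambda$. Further,

$$\|A\|_F^2=\sum_tw_t^2|Z_t|^4+2\sum_tw_tZ_t^TA_{t-1}Z_t ,$$

and the last sum has $L_2$ norm $\prec\sqrt m\,(n\lambda)^2$.

To bound the first sum from below, put $W=Es'^2=\tau^{2\beta-4+o(1)}$. Since $u_t\prec\tau^{1+\gamma}$, the bound on $s''$ in Lemma 4 shows that every $w_t$ has conditional variance at least $W/2$ on an overwhelming event. Also $\sum_tEw_t^4\prec n\tau^{-2}W$, which is smaller than $(nW)^2$ by a power of $\tau$. By Chebyshev's inequality, $\sum_{t>m}w_t^2\ge nW/4$ with probability tending to one. Finally, $|Z_t|^2\ge m/2$ for all $t>m$ on an overwhelming event.

Thus, with probability tending to one,

$$\|A\|\le n\lambda\tau^{-\eta},\qquad \|A\|_F^2\ge m(n\lambda)^2\tau^\eta,\qquad |\mathrm{tr}\,A|\le\sqrt m\,n\lambda\tau^{-\eta}.$$

The positive eigenvalues of $A$ then sum to at least

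$$\tfrac12\big(\|A\|_F^2/\|A\|-|\mathrm{tr}\,A|\big)\ge\tfrac13mn\lambda\tau^{2\eta}.$$

At least $m\tau^{3\eta}/6$ of them must exceed $n\lambda\tau^{2\eta}/6$.

Let $\mathcal B$ be the event that $\max_t|x_t|\le n$, that $\hat H$ is nonnegative definite, and that at least $m\tau^{3\eta}/6$ eigenvalues of $\hat H$ exceed $nI+n\lambda\tau^{2\eta}/7$. It depends only on the data. By (12) and Weyl's inequality, $P(\mathcal B)\to1$.

$3^0$. *The posterior.* Let $\Pi$ be the posterior law of $g$. On $\mathcal B$, let $\hat\Pi$ be the normal law with precision matrix $n\,\mathrm{Id}+\hat H$ and mean

$$\hat g=(n\,\mathrm{Id}+\hat H)^{-1}\sum_ts(x_t)Z_t .$$

Then

$$\nabla_g\ln\frac{d\Pi}{d\hat\Pi}=\sum_tR_tZ_t,\qquad R_t=\int_0^{u_t}y\,s''(\tilde\varepsilon_t+y)\,dy .$$

By Lemma 4, $R_t$ has conditional second moment $\prec r^4\tau^{2\beta-6}$ and conditional mean $\prec r^2+r^3\tau^{2\beta-4}$. Use orthogonality for the martingale part and $\|Z\|\prec\sqrt n$ for the predictable part. This gives

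$$\frac1nE\Big[\mathbf 1_{\mathcal B}\Big|\sum_tR_tZ_t\Big|^2\Big]\prec mr^4\tau^{2\beta-6}+n(r^2+r^3\tau^{2\beta-4})^2\prec(\vartheta\tau^\gamma)^2 .$$

The bound also holds under the full prior, because on $\mathcal B$ the integrand is bounded by a polynomial in $n$ and $|g|$.

The precision of $\hat\Pi$ is at least $n$. The Gaussian logarithmic Sobolev inequality [Gross (1975)] therefore bounds $\mathrm{KL}(\Pi,\hat\Pi)$ by $(2n)^{-1}\int|\nabla\ln(d\Pi/d\hat\Pi)|^2d\Pi$. For this way of approximating posteriors, see Kasprzak, Giordano and Broderick (2022). Pinsker's inequality now yields

$$E\big[\mathbf 1_{\mathcal B}\|\Pi-\hat\Pi\|\big]\prec\vartheta\tau^\gamma. \tag{13}$$

$4^0$. *The decision problem.* An action consists of an orthogonal projection $Q$ of some rank $d$, a point $a\in\mathbf R^m$, and a number $y\ge0$. Its gain is

$$\mathbf 1\{n(1+I)|Q(g-a)|^2\le y\}-P(\chi_d^2\le y)\ \in[-1,1].$$

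In the Gaussian experiment the posterior is normal with covariance $\{n(1+I)\}^{-1}\mathrm{Id}$. Among balls of a given radius, the centered one has the largest Gaussian measure [Anderson (1955)]. No rule there has positive expected gain.

In the AR experiment, take $Q=0$ outside $\mathcal B$, which has gain zero. On $\mathcal B$, take $a=\hat g$, and let $Q$ project onto the eigenvectors in the definition of $\mathcal B$. Under $\hat\Pi$, the quadratic form in the gain is stochastically smaller than $\chi^2_d/(1+\lambda')$, where $\lambda'=\lambda\tau^{2\eta}/\{7(1+I)\}$.

With probability at least $1/2$, $\ln\chi_d^2$ lies in an interval of length $O(d^{-1/2})$. Hence there is a $y$ with

$$P\{y<\chi_d^2\le(1+\lambda')y\}\ge C^{-1}\min(1,\lambda'\sqrt d).$$

Since $d\ge m\tau^{3\eta}/6$, we eventually have $\lambda'\sqrt d\ge\vartheta\tau^{4\eta}$. The Bayes gain in $\mathcal E_n$ can exceed that in $\mathcal G_n$ by at most $2\delta(\mathcal G_n,\mathcal E_n)$. Together with $1^0$ and (13), this proves (10).

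$5^0$. *Choice of parameters.* We have

$$\vartheta\asymp\tau^{\beta-1-1/(2\alpha)+\gamma},\qquad n\asymp\tau^{-(2+1/\alpha+2\gamma)}.$$

If $\alpha\ge\alpha_p$, take $\eta<\gamma/5$. The first term of (10) then dominates. As $\gamma$ and $\eta$ tend to zero, its exponent in $n$ tends to $-\kappa$. This proves (iii).

If $\alpha<\alpha_p$, define $\alpha'$ by $1/(2\alpha')=\beta-1+3\gamma/2$, with $\gamma$ so small that $\alpha'>\alpha$. Apply (10) to the subclass $\Theta(\alpha',M)$, with $\eta<\gamma/8$. Now $\vartheta\asymp\tau^{-\gamma/2}$, and the right side of (10) tends to a positive constant. This proves (ii). ∎

## C Proofs of auxiliary results

### C.1 Proof of Lemma 1

Part (a) follows from $\|\sqrt p(\cdot+u)-\sqrt p\|_{L_2}\le\sqrt I|u|/2$ and the subadditivity of the squared Hellinger distance over products.

For (b), put $b'=n^\eta b$. Let $Q'$ use the conditional density of $Q$ when $d_t\le b'$, and that of $P$ otherwise. The Hellinger affinity of $P$ and $Q'$ is at least $(1-b'^2/2)_+^N$, so $\|P-Q'\|\le\sqrt Nb'$. The laws $Q$ and $Q'$ agree on $\{\max_td_t\le b'\}$. Hence

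$$\|P-Q\|\le2\sqrt Nb'+P(\max_td_t>b'),$$

and the last term is negligible. ∎

### C.2 Proof of Lemma 2

Differentiating either factor of the convolution gives the two formulas for $s$, and also

$$q''/q=s^2-s'=\tau^{-2}E[\xi^2-1|X].$$

Two applications of Jensen's inequality give

$$\exp\{E[\xi^2|X=x]/2\}\le\{\sqrt{2\pi}\,\tau q(x)\}^{-1}\le\exp\{(1+x^2)/(2\tau^2)\}.$$

This proves the pointwise bound. Integration by parts gives $Es^4=3Es^2s'$, and so $E(q''/q)^2=Es'^2+Es^4/3$.

Put $a=\sqrt p$ and $\bar a=a*\varphi_\tau$. For fixed $x$, write

$$a(x+\tau\xi)=\bar a(x)+\tau\bar a'(x)\xi+R(x,\xi).$$

The first two terms are the projection of the left side on the span of $1$ and $\xi$. Thus $R$ is the first-order Taylor remainder of $a$ minus its own projection, and

$$\int E[(1+\xi^2)^2R^2]\,dx\le CE[(1+\xi^2)^2\omega(\tau\xi)^2]\le C\tau^{2\beta}.$$

Since $\tau^2\bar a''=E[(\xi^2-1)R]$, we get $\int\bar a''^2\le C\tau^{2\beta-4}$.

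As in Lions and Villani (1995), integration by parts gives $\int\bar a'^4/\bar a^2=3\int\bar a'^2\bar a''/\bar a$. The integrals converge by Jensen's inequality. Hence $\int\bar a'^4/\bar a^2\le9\int\bar a''^2$.

Now $q(x)=Ea(x+\tau\xi)^2\ge\bar a(x)^2$ and $\tau^2q''(x)=E[(\xi^2-1)a(x+\tau\xi)^2]$. Expanding the square yields

$$\frac{\tau^2|q''|}{\sqrt q}\le\frac{2\tau^2\bar a'^2}{\bar a}+2\big\{E[(\xi^2-1)^2R^2]\big\}^{1/2}.$$

Squaring and integrating gives $E(q''/q)^2\le C\tau^{2\beta-4}$.

Finally, the Fisher information $Es^2$ tends to $I$ as $\tau\to0$, and its derivative with respect to $\tau^2$ is $-Es'^2$ [McKean (1966)]. Integration gives $I-Es^2\le C\tau^{2\beta-2}$. ∎

### C.3 Proof of Lemma 3

Since $\tau s=E[\xi|X]$, the variable $e^{\tau|s|}$ has bounded moments of all orders. Also $\Lambda\ge0$. This gives the moment bounds for $q_v$ and, by (2), the bounds on $E_vs^2$ and $E_vs'^2$.

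By (2) and Lemma 2,

$$\|e^{vs}-1-vs\|_2\le v^2\big\|s^2e^{2\tau|s|}\big\|_2\prec\tau^\beta .$$

Hence $\Lambda(v)\prec\tau^\beta$. Applying the last display at $v/2$ gives the expansion of $\sqrt{q_v/q}$. Applying it at $v$ gives

$$E_vF-EF-vE[Fs]\prec\tau^\beta\|F\|_2$$

for $F=X,\ X^2,\ s,\ s'$. The stated expansions follow from $E[Xs]=1$ and $Es'=Es^2=I+O(\tau^{2\beta-2})$. The identity $E_vs=vE_vs'$ is $\int q_v'=0$. ∎

### C.4 Proof of Lemma 4

For $|u|\le\tau$, the ratio $q(X-u)/q(X)=E[e^{u\xi/\tau-u^2/(2\tau^2)}|X]$ has bounded moments of all orders. By (2), it suffices to prove the first three bounds at $u=0$. The bounds of Lemma 2 hold with $\beta=\beta_p$ in the sense of $\prec$, which gives the second of them.

We have $s\prec1$ and $q''/q=\tau^{-1}E[s_p(\varepsilon)\xi|X]\prec\tau^{-1}$. This gives the first bound.

Write $q=q_1*\varphi_{\tau/\sqrt2}$, where $q_1=p*\varphi_{\tau/\sqrt2}$. Placing two derivatives on $q_1$ and one on the Gaussian factor gives

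$$E(q'''/q)^2\le2\tau^{-2}\int q_1''^2/q_1\prec\tau^{2\beta-6}.$$

Since $s''=-q'''/q-3sq''/q+2s^3$, the third bound follows.

For the fourth, note that $Es''=Es^3/2=O(1)$, and

$$\frac d{du}Es''(X+u)=E\big[s'(X+u)\,q''(X)/q(X)\big]\prec\tau^{2\beta-4}.$$

Suppose that the last assertion fails. Then $Es'^2=O(\tau^{2b-4})$ as $\tau\to0$, for some $b\in(\beta_p,2)$. Since $Es^4\le9Es'^2$, both $(\sqrt q)''$ and $q''/\sqrt q$ have $L_2$ norm $O(\tau^{b-2})$. The heat equation $\partial_\tau q=\tau q''$ then gives $\|\sqrt q-\sqrt p\|_{L_2}=O(\tau^b)$.

Telescope $\sqrt q$ over dyadic values of $\tau$. The piece at scale $\tau$ has $L_2$ norm $O(\tau^b)$ and second derivative of norm $O(\tau^{b-2})$, hence first derivative of norm $O(\tau^{b-1})$. It contributes at most $C\min(u^2\tau^{b-2},|u|\tau^{b-1})$ to $\omega(u)$. Summing gives $\omega(u)=O(|u|^b)$, which contradicts $b>\beta_p$. ∎
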